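# Single-Pass Decision Tree Pruning with an Optimal Trade-off Between Generalization and Spurious Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pruning of a decision tree $T$ with the same sample from which $T$ may have been grown. Kearns and Mansour gave a local, single-pass algorithm for this problem with two guarantees: its output is contained in the optimal pruning, and its additional error is about $\ell\sqrt{s/m}$. Here $s$ and $\ell$ are the size and depth of the optimal pruning, and $m$ is the sample size. Methods based on structural risk minimization avoid the factor $\ell$, but give up containment.

We determine what containment costs. A new local, single-pass algorithm retains it while replacing $\ell\sqrt{s}$ by $\sqrt{\Pi}$, where the *twig length* $\Pi$ lies between $s$ and $s\ell$. We prove that this is optimal for every tree shape. If a fraction $\theta$ of the retained splits may lie outside the optimal pruning, the algorithm achieves $\sqrt{s\min\{\ell,1/\theta\}}$, which is again optimal. The bounds improve with the error of the optimal pruning, down to order $1/m$ when that error is zero. A linear-time second stage extends them to a comparison with every pruning.

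**Keywords:** Decision Trees, Pruning, Model Selection, False Discoveries, Lower Bounds

## 1 Introduction

Suppose that a decision tree $T$ has been grown from a sample $S$ of $m$ examples, and that $S$ must also be used to prune it. The pruned tree should predict nearly as well as the optimal pruning $T_{opt}$. If the tree is to be read as an explanation, it should also contain few splits that are useless for prediction. We call a split outside $T_{opt}$ *spurious*.

Kearns and Mansour [6] met both demands in one bottom-up pass, with no assumption on the target or on how $T$ was grown. For trees over $n$ boolean variables, their Lemma 3 and Theorem 5 state that, with probability $1-\delta$, the output $T^*$ has no spurious split and

$$\epsilon(T^*)-\epsilon_{opt}=O\left(\left(\log(s_{opt}/\delta)+\ell_{opt}\sqrt{\log n+\log(m/\delta)}\right)\sqrt{\frac{s_{opt}}{m}}\right),\tag{1}$$

where $\epsilon_{opt}$, $s_{opt}$ and $\ell_{opt}$ are the error, size and depth of $T_{opt}$.

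Our main result (Theorem 6) improves this guarantee to the optimal one. Call a split a *twig* if both of its children are leaves. Let $\Pi(U)$ be the sum, over the twigs of a tree $U$, of the number of splits on the path from the root to the twig. Our algorithm takes a parameter $\theta\in[0,1/2]$. With probability $1-\delta$, at most a fraction $\theta$ of the splits in its output are spurious, and

$$\epsilon(T^*)-\epsilon_{opt}\le 8\sqrt{\epsilon_{opt}\,r}+16r,\qquad r=\frac{8\ln(300n/\delta)}{m}\Big(1+\min\{\Pi(T_{opt}),\,s_{opt}/\theta\}\Big).\tag{2}$$

Like the algorithm of [6], it makes one bottom-up pass and is *local*: the decision at a node depends only on the node's depth, its subtree and the examples reaching it.

At $\theta=0$ we keep exact containment, remove the $\log m$, and gain at least a factor $\sqrt{\ell_{opt}}$. For decision lists the dependence on size falls from $s_{opt}^{3/2}$ to $s_{opt}^{1/2}$, and we show that the earlier algorithm really does incur the larger power. At any fixed $\theta>0$, depth disappears from the bound. Theorem 8 extends (2), in linear time, to an index of resolvability bound in the sense of Barron and Cover [1].

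These rates cannot be improved by any algorithm, local or not, efficient or not (Theorem 11). For constant $\delta$ and sufficiently many variables, the leading term of (2) is optimal up to a constant factor. At $\theta=0$ this holds for each tree shape separately. For general $\theta$ it holds in the worst case over trees of a given size and depth. Thus exact containment is incompatible with a depth-free rate, while containment of 99 percent of the splits is compatible with one.

Several lines of earlier work bear on these results. If only error matters, structural risk minimization gives additional error $O(\sqrt{(s\log n+\log(1/\delta))/m})$ relative to every pruning of size $s$. This route is noted in [6], where it rests on the quadratic-time algorithm of Bohanec and Bratko [2]. Nobel [11] analyzed pruning with such square-root penalties, and Scott [13] showed that their minimizers belong to the cost-complexity sequence of CART [4]. For fixed $\theta$ and $\delta\ge 1/\mathrm{poly}(n)$, Theorem 8 attains this rate in linear time and also controls spurious splits.

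Mansour and McAllester [8] and Scott and Nowak [14] developed data-dependent penalties that favor unbalanced trees. Xu, Ghosh and Tan [16] recently proved oracle inequalities for globally optimized trees, including faster rates under margin conditions that we do not impose. All of these are bounds on error, and they do not say which splits are real. Deng and Hsu [5] use a top-down significance rule to obtain an error guarantee at every node of a hierarchy fixed in advance.

False discoveries on trees have been studied in multiple testing by Meinshausen [9], Yekutieli [17], and Shao, Bien and Javanmard [15]. Our fraction of spurious splits is a classification analogue of the false split proportion in [15]. These procedures start from valid $p$-values, which ordinary tests do not provide once the tree has been fitted to the same data. Neufeld, Gao and Witten [10] obtain valid tests for CART regression trees with Gaussian noise by conditioning on the selection. To our knowledge, the trade-off between spurious splits and error has not previously been determined for arbitrarily grown trees.

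## 2 Framework and Preliminaries

The sample $S$ consists of $m$ independent draws from a distribution $P$ on $X\times\{-1,+1\}$. A deterministic target function is a special case. Trees are binary, and each internal node, or *split*, carries a test from a class $\mathcal T$. The size $|U|$ of a tree $U$ is its number of splits. The depth of a node $v$ is $\ell_v$, with the root at depth $0$, and the depth of a tree is that of its deepest leaf. For a tree with labeled leaves, $\epsilon(U)$ is its error under $P$ and $\hat\epsilon(U)$ is its error on $S$.

We are given $S$ and an arbitrary tree $T=T(S)$. The subtree rooted at $v$ is $T_v$. We identify a *pruning* of $T$ with its set of splits, which may be any set closed under taking ancestors. The empty set is the one-leaf tree. Unions and intersections of prunings are prunings.

Let $reach_v$ be the indicator that an input passes through $v$, and define

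$$m_v=\sum_{i}reach_v(x_i),\qquad b_v=\sum_i y_i\,reach_v(x_i),\qquad \beta_v=m\,\mathbf E_P[y\,reach_v(x)].$$

In $\beta_v$, as in $\epsilon(U)$, the expectation is over a fresh example with the tree held fixed. We write $z_+=\max\{z,0\}$.

Our algorithms label each leaf by the majority of its examples. With these labels, a pruning $U$ makes

$$R(U)=\frac12\sum_{u\text{ a leaf of }U}(m_u-|b_u|)$$

training mistakes. Adding a split $v$ lowers $R$ by a nonnegative amount that depends only on $v$. Hence $R$ is nonincreasing, and $R(U\cup U')+R(U\cap U')=R(U)+R(U')$.

The prunings against which we compete may be labeled in any way. Let $\epsilon_{opt}$ be the least error of a labeled pruning. For a labeled pruning $T'$, put $\Delta(T')=\epsilon(T')-\epsilon_{opt}$. If $T'(u)$ is the label that $T'$ assigns to the region of a leaf $u$ of $T$, then

$$m\Delta(T')=\sum_{u\text{ a leaf of }T}\big(-T'(u)\,\beta_u\big)_+.\tag{3}$$

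Call a split $v$ *genuine* if $T_v$ has leaves $u,u'$ with $\beta_u>0>\beta_{u'}$, and *spurious* otherwise. The genuine splits form a pruning. By (3), a pruning can be labeled so as to have error $\epsilon_{opt}$ if and only if it contains all of them. They therefore form the unique smallest optimal pruning. We denote it by $T_{opt}$ and give it optimal labels.

The *twig length* of a tree is

$$\Pi(U)=\sum_{v\text{ a twig of }U}(\ell_v+1).$$

Every split lies on the path to some twig, so $|U|\le\Pi(U)\le |U|\cdot depth(U)$. A decision list has only one twig, and for it $\Pi(U)=|U|$. Deleting a twig $v$ removes the term $\ell_v+1$ and adds at most the term $\ell_v$, so pruning never increases $\Pi$.

Finally, given parameters $\theta\in[0,1/2]$ and $\lambda>0$, let

$$\kappa(U)=\min\{\Pi(U),\,|U|/\theta\},\qquad r(U)=\frac{\lambda(\kappa(U)+1)}{m}.\tag{4}$$

Here and below, a term with $\theta$ in its denominator is omitted when $\theta=0$. Note that $\kappa(U)\ge|U|$.

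## 3 Description of the Algorithm

The algorithm measures the evidence for each of the two labels separately. For a sign $\sigma$, a node $v$ and a pruning $W$ of $T_v$, define

$$q^\sigma(v)=\frac{(\sigma b_v)_+^2}{m_v},\qquad Q^\sigma(W)=\sum_{u\text{ a leaf of }W}q^\sigma(u),\tag{5}$$

with $q^\sigma(v)=0$ if $m_v=0$. A split $v$ *passes for* $\sigma\in\{-1,+1\}$ if some pruning $W$ of $T_v$ satisfies

$$Q^\sigma(W)-q^\sigma(v)>\lambda\min\{\ell_v+2|W|,\ |W|/\theta\}.\tag{6}$$

Working from the bottom up, the algorithm replaces the subtree at $v$ by a leaf unless $v$ passes for **both** signs. Its output $T^*$ thus consists of the splits that, together with all their ancestors, pass for both signs. For a class of $n$ tests we take $\lambda=8\ln(300n/\delta)$. Lemma 2 gives the value for infinite classes.

No search over $W$ is needed. For a price $a>0$, let $F_a^\sigma(v)$ be the maximum of $Q^\sigma(W)-a|W|$ over the prunings $W$ of $T_v$. At a leaf of $T$ it equals $q^\sigma(v)$. At a split with children $v_0,v_1$,

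$$F_a^\sigma(v)=\max\{q^\sigma(v),\ F_a^\sigma(v_0)+F_a^\sigma(v_1)-a\}.\tag{7}$$

The split $v$ passes for $\sigma$ exactly when

$$F^\sigma_{2\lambda}(v)>q^\sigma(v)+\lambda\ell_v\qquad\text{or}\qquad \theta>0\ \text{ and }\ F^\sigma_{\lambda/\theta}(v)>q^\sigma(v).\tag{8}$$

Each node hands at most four values of $F$ to its parent. Given the depths and the counts of positive and negative examples, which are also the inputs in [6], the algorithm uses $O(|T|)$ arithmetic operations.

Recursion (7) is the cost-complexity recursion of CART [4], and chi-square statistics have long been used to judge splits [12]. Two features of the rule are responsible for our bounds.

First, the signs are kept apart. The sum $Q^++Q^-$ is essentially the Gini criterion. It rewards a split that separates a region that is 70 percent positive from one that is 90 percent positive, although that split alone changes no prediction. In (6), the evidence for each sign must pay for the split.

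Second, the values $F$ are not reset when a subtree is deleted. A failed test at $v$ therefore says something about every pruning of the original subtree $T_v$, and accounts at once for everything lost below $v$. In the analysis of [6], by contrast, an example is charged at every pruning step along its path.

## 4 Joint Local Uniform Convergence

The local uniform convergence lemmas of [6] treat one node at a time, and charge that node for its whole path. We need a version that treats all the leaves of a tree jointly, so that a split shared by many paths is paid for once.

Call $S$ *$\lambda$-regular* if the following two conditions hold for every tree $U$ with tests from $\mathcal T$. First, if $|U|\ge1$, then for every assignment of values $\sigma_u\in\{-1,0,+1\}$ to the leaves of $U$,

$$\sum_u q^{\sigma_u}(u)\le\lambda|U|+3\sum_u(\sigma_u\beta_u)_+.\tag{9}$$

Second, for every labeling of $U$,

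$$\left|\sqrt{m\hat\epsilon(U)}-\sqrt{m\epsilon(U)}\right|\le\sqrt{\lambda(|U|+1)}.\tag{10}$$

**Lemma 1** *If $|\mathcal T|=n$ and $\lambda=8\ln(300n/\delta)$, then $S$ is $\lambda$-regular with probability at least $1-\delta$.*

**Proof:** There are at most $(4n)^k$ trees of size $k$. Fix one of them, and fix the values $\sigma_u$. For a leaf $u$, let $p_u$ be its probability, let $\eta_u$ be the conditional mean of $y$ there (zero if $p_u=0$), and let $c_u=(\sigma_u\eta_u)_+\in[0,1]$. Put $Z_u=(b_u-m_u\eta_u)/\sqrt{m_u}$, or $0$ if $m_u=0$. Then

$$q^{\sigma_u}(u)\le(|Z_u|+\sqrt{m_u}\,c_u)^2\le 2Z_u^2+2m_uc_u.$$

Condition on the leaf that each example reaches. The $Z_u$ are then independent, and Hoeffding's lemma gives $\mathbf E e^{tZ_u}\le e^{t^2/2}$. With $G$ an independent standard normal variable,

$$\mathbf E e^{Z_u^2/4}=\mathbf E e^{GZ_u/\sqrt2}\le\mathbf E e^{G^2/4}=\sqrt2.$$

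To remove the conditioning, we use $e^{c/4}-1\le 3c/8$ on $[0,1]$:

$$\mathbf E\exp\Big(\frac14\sum_u m_uc_u\Big)=\Big(1+\sum_up_u(e^{c_u/4}-1)\Big)^m\le\exp\Big(\frac38\sum_u(\sigma_u\beta_u)_+\Big).$$

It follows that

$$\mathbf E\exp\Big(\frac18\sum_u\big[q^{\sigma_u}(u)-3(\sigma_u\beta_u)_+\big]\Big)\le(\sqrt2)^{k+1}.$$

By Markov's inequality and the union bound, the probability that (9) ever fails is at most

$$\sum_{k\ge1}(4n)^k(3\sqrt2)^{k+1}e^{-\lambda k/8}\le\sum_{k\ge1}(72ne^{-\lambda/8})^k\le\delta/2.$$

For (10), consider a binomial variable with mean $\mu$. The Chernoff bound for its tail beyond $a$, on either side of the mean, is $\exp(-(a\ln(a/\mu)-a+\mu))$. Since $\ln z\ge2(1-z^{-1/2})$, this is at most $\exp(-(\sqrt a-\sqrt\mu)^2)$. A fixed labeled tree of size $k$ therefore violates (10) with probability at most $2e^{-\lambda(k+1)}$. There are at most $2(8n)^k$ such trees, and the sum over $k\ge0$ is at most $8e^{-\lambda}\le\delta/2$. □

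For infinite classes we use symmetrization with a negative quadratic offset, a device familiar from [7]. We assume the usual measurability conditions.

**Lemma 2** *Let $\mathcal T$ have VC dimension $d$, and put $N=(2m+1)^d$. If $\lambda=18\ln(12N(m+1)^4/\delta)$, then $S$ is $\lambda$-regular with probability at least $1-\delta$.*

**Proof:** By Sauer's lemma, $\mathcal T$ has at most $N$ restrictions to any $2m$ points. For $k\ge1$, let $\mathcal G_k$ consist of the functions $g(x,y)=y\,t_{u(x)}$, where $u(x)$ is the leaf reached by $x$ in a tree of size $k$, and each $t_u\in[-1,1]$ is a fraction with denominator at most $m$. This class has at most $(4N)^k(m+1)^{2(k+1)}\le(4N(m+1)^4)^k$ restrictions to any $2m$ examples. Writing $z_i=(x_i,y_i)$, let

$$\Psi(g)=\sum_i\big(g(z_i)-g(z_i)^2/2\big)-m\,\mathbf E g.$$

The choice $t_u=\sigma_u(\sigma_ub_u)_+/m_u$, with $t_u=0$ if $m_u=0$, gives

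$$\Psi(g)\ge\frac12\sum_uq^{\sigma_u}(u)-\sum_u(\sigma_u\beta_u)_+.$$

So a failure of (9) at size $k$ implies $\sup_{\mathcal G_k}\Psi>\lambda k/2$.

Let $z_1',\dots,z_m'$ be an independent second sample. By Jensen's inequality,

$$\mathbf E\sup_g e^{\Psi(g)/9}\le\mathbf E\sup_g\prod_i\exp\Big(\tfrac19\big[g(z_i)-g(z_i)^2/2-g(z_i')\big]\Big).$$

Swapping each pair $(z_i,z_i')$ independently with probability $1/2$ leaves the right side unchanged. If $g$ takes the values $a,a'\in[-1,1]$ on a pair, the corresponding factor has mean

$$e^{-(a^2+a'^2)/36}\cosh\Big(\frac{a-a'}{9}\Big(1-\frac{a+a'}4\Big)\Big)\le e^{-(a^2+a'^2)/36}\,e^{(a-a')^2/72}\le1.$$

Bounding the supremum by a sum over restrictions, we get $\mathbf E\sup_ge^{\Psi(g)/9}\le(4N(m+1)^4)^k$. By Markov's inequality, (9) fails with probability at most $\sum_{k\ge1}(\delta/3)^k\le\delta/2$.

For (10) we use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1]. For a class of classifiers with at most $\Gamma$ restrictions to any $2m$ points, they state that with probability at least $1-\delta'$ every member satisfies

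$$|\epsilon-\hat\epsilon|\le2\sqrt{\max\{\epsilon,\hat\epsilon\}\ln(8\Gamma/\delta')/m}.$$

This implies $|\sqrt{m\epsilon}-\sqrt{m\hat\epsilon}|\le2\sqrt{\ln(8\Gamma/\delta')}$. For labeled trees of size $k\ge0$, take $\Gamma=2(8N)^k$ and $\delta'=2^{-k-2}\delta$. Then $4\ln(8\Gamma/\delta')=4k\ln(16N)+4\ln(64/\delta)\le\lambda(k+1)$, and the failure probabilities sum to $\delta/2$. □

## 5 Analysis of the Algorithm

Regularity is a statement about all trees at once. The analysis is therefore deterministic from here on, and the dependence of $T$ on $S$ plays no further role.

We first limit how far the output can extend beyond a labeled pruning $T'$. If $v$ is a split of $T$ outside $T'$, then $T'$ gives a single label to the region of $v$. Let $\sigma(v)$ denote the *opposite* label.

**Lemma 3** *Let $S$ be $\lambda$-regular, let $T'$ be a labeled pruning, let $B$ be any pruning, and let $a\ge\lambda$. If $F_a^{\sigma(v)}(v)>q^{\sigma(v)}(v)$ for every $v\in B\setminus T'$, then*

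$$(a-\lambda)\,|B\setminus T'|\le\lambda|B\cap T'|+3m\Delta(T').\tag{11}$$

**Proof:** We may assume that $B\setminus T'$ is nonempty. Its topmost nodes $v_1,v_2,\dots$ are leaves of both $T'$ and $B\cap T'$. Put $\sigma_i=\sigma(v_i)$. Form a pruning $W_i$ of $T_{v_i}$ from the top down, splitting a node $v$ exactly when $F_a^{\sigma_i}(v)>q^{\sigma_i}(v)$. By (7),

$$Q^{\sigma_i}(W_i)-a|W_i|=F_a^{\sigma_i}(v_i)\ge0.$$

By hypothesis, $W_i$ contains every split of $B$ in $T_{v_i}$. Hence $k=\sum_i|W_i|\ge|B\setminus T'|$.

Apply (9) to the tree $(B\cap T')\cup\bigcup_iW_i$, assigning $\sigma_i$ to the leaves of $W_i$ and $0$ to all other leaves. Each $\beta_u$ is a sum over leaves of $T$, and $z\mapsto z_+$ is subadditive, so (3) gives $\sum_u(\sigma_u\beta_u)_+\le m\Delta(T')$. Thus

$$ak\le\sum_iQ^{\sigma_i}(W_i)\le\lambda(|B\cap T'|+k)+3m\Delta(T'),$$

which implies (11). □

Part (a) of the next lemma is our structural guarantee. It holds for every pruning of $T^*$, so it survives any further pruning, however that is chosen.

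**Lemma 4** *Let $S$ be $\lambda$-regular.*

*(a) Every pruning $B\subseteq T^*$ satisfies $|B\setminus T_{opt}|\le\theta|B|$.*

*(b) Every labeled pruning $T'$ of $T$ satisfies $|T^*|\le2|T'|+3m\Delta(T')/\lambda$.*

**Proof:** For (a), take $T'=T_{opt}$. Let $v\in B\setminus T_{opt}$ and $\sigma=\sigma(v)$. By (3), $\sigma\beta_u\le0$ for every leaf $u$ of $T_v$, and hence for every node $u$ of $T_v$. Given a nonempty pruning $W$ of $T_v$, apply (9) to the tree consisting of $W$ and the $\ell_v$ proper ancestors of $v$. Assigning $\sigma$ to the leaves of $W$ and $0$ elsewhere, we obtain

$$Q^\sigma(W)\le\lambda(\ell_v+|W|).$$

So the first alternative in (8) fails at $v$. If $\theta=0$, this contradicts $v\in T^*$, and $B\setminus T_{opt}$ is empty. If $\theta>0$, the second alternative must hold at every such $v$. Lemma 3 with $a=\lambda/\theta$ then gives $(1-\theta)|B\setminus T_{opt}|\le\theta|B\cap T_{opt}|$, which is (a).

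For (b), note that $\theta\le1/2$, so either alternative in (8) implies $F^\sigma_{2\lambda}(v)>q^\sigma(v)$. Apply Lemma 3 with $B=T^*$ and $a=2\lambda$. □

We next bound the training error caused by the deletions. This step holds for every sample.

**Lemma 5** *For every pruning $T'$ of $T$,*

$$\sqrt{R(T'\cap T^*)}\le\sqrt{R(T')}+\sqrt{2\lambda\kappa(T')}.\tag{12}$$

**Proof:** Let $V$ be the set of leaves of $T^*$ that are splits of $T'$. For $v\in V$, let $W_v$ be the subtree of $T'$ rooted at $v$. Collapsing every $W_v$ to a leaf turns $T'$ into $T'\cap T^*$. Let $e_v$ be the number of training mistakes of $W_v$ under majority labels, and let $g_v\ge0$ be the number of mistakes added by collapsing it. Put

$$x_v=\lambda\min\{\ell_v+2|W_v|,\ |W_v|/\theta\}.$$

We claim that $g_v\le x_v+\sqrt{2e_vx_v}$. We may assume $g_v>0$. Since $v$ is a leaf of $T^*$ and a split of $T$, it fails for some sign $\sigma$. Therefore $Q^\sigma(W_v)-q^\sigma(v)\le x_v$.

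Consider the leaves $u$ of $W_v$ with $\sigma b_u>0$. Let $D$ be the sum of $\sigma b_u$ over these leaves, and let $M$ be the sum of $m_u$. Then $M\le m_v$ and $M\le D+2e_v$. The identity $|b|=2(\sigma b)_+-\sigma b$ gives

$$g_v=\frac12\Big(\sum_{u\text{ a leaf of }W_v}|b_u|-|b_v|\Big)=D-(\sigma b_v)_+.$$

In particular, $g_v\le D$ and $q^\sigma(v)=(D-g_v)^2/m_v\le(D-g_v)^2/M$. By the Cauchy–Schwarz inequality, $Q^\sigma(W_v)\ge D^2/M$. Hence

$$x_v\ge\frac{D^2-(D-g_v)^2}{M}\ge\frac{g_vD}{D+2e_v}\ge\frac{g_v^2}{g_v+2e_v}.$$

Solving this quadratic inequality proves the claim.

The splits of $W_v$ and the proper ancestors of $v$ are all covered by the paths from the root to the twigs of $T'$ in $W_v$. Different nodes of $V$ have disjoint sets of twigs. Thus $\sum_v(\ell_v+|W_v|)\le\Pi(T')$. Also $\sum_v|W_v|\le|T'|$, so $\sum_vx_v\le2\lambda\kappa(T')$. Since $\sum_ve_v\le R(T')$, another use of Cauchy–Schwarz yields

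$$R(T'\cap T^*)\le R(T')+2\lambda\kappa(T')+\sqrt{4\lambda\kappa(T')R(T')},$$

which implies (12). □

Now let $S$ be $\lambda$-regular and let $T'$ be any labeled pruning. We have $R(T^*)\le R(T'\cap T^*)$ and $R(T')\le m\hat\epsilon(T')$. Using (10), then Lemmas 4(b) and 5, and then (10) again,

$$\begin{aligned}\sqrt{m\epsilon(T^*)}&\le\sqrt{R(T^*)}+\sqrt{\lambda(|T^*|+1)}\\&\le\sqrt{R(T')}+\sqrt{2\lambda\kappa(T')}+\sqrt{\lambda(2|T'|+1)}+\sqrt{3m\Delta(T')}\\&\le\sqrt{m\epsilon(T')}+(1+2\sqrt2)\sqrt{\lambda(\kappa(T')+1)}+\sqrt{3m\Delta(T')}.\end{aligned}\tag{13}$$

Taking $T'=T_{opt}$, using $1+2\sqrt2<4$ and squaring, we arrive at our main theorem. Its first assertion is Lemma 4(a).

**Theorem 6** *Let $\theta\in[0,1/2]$, and choose $\lambda$ as in Lemma 1 or Lemma 2. For every distribution $P$, with probability at least $1-\delta$ over $S$, the following holds for all trees $T$ simultaneously. The output $T^*$ of the single-pass algorithm satisfies*

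$$|T^*\setminus T_{opt}|\le\theta|T^*|$$

*and*

$$\epsilon(T^*)-\epsilon_{opt}\le8\sqrt{\epsilon_{opt}\,r}+16r,\qquad r=\frac{\lambda}{m}\Big(1+\min\{\Pi(T_{opt}),\,|T_{opt}|/\theta\}\Big).$$

*In particular, if $\theta=0$ then $T^*$ is a pruning of $T_{opt}$.*

No sharper analysis of the rule in [6] could give this bound. That rule deletes the current subtree at $v$ whenever it saves at most $\sqrt{m_v\ell_v\ln n}$ training mistakes, and in some other cases too. Take a fixed decision list on $s\le n$ distinct variables, with $s$ even. Let each of its $s$ side leaves be purely positive, with probability $p=\frac14\sqrt{s\ln n/m}$, and let the final leaf be purely negative. Then $\epsilon_{opt}=0$.

As $m\to\infty$, with probability tending to one, each side leaf receives at most $2pm$ examples and the final leaf receives more than $m/2$. By induction from the bottom, each split of depth at least $s/2$ then saves at most $2pm=\sqrt{(m/2)(s/2)\ln n}$ mistakes when it is examined, and is deleted. The resulting error is at least $sp/2=\frac18s^{3/2}\sqrt{\ln n/m}$. On the same instance, Theorem 6 with $\theta=0$ gives error $O(s\log(n/\delta)/m)$.

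## 6 An Index of Resolvability Bound in Linear Time

When $T_{opt}$ is large, a smaller pruning of slightly higher error is a better benchmark. Inequality (13) already shows that the single-pass algorithm satisfies

$$\epsilon(T^*)\le\epsilon(T')+O\big(\sqrt{r(T')}+\sqrt{\Delta(T')}\big)$$

for every $T'$. Theorem 6 of [6] also contains the term $\sqrt{\Delta(T')}$, through its effective size, and there it is multiplied by depth and logarithmic factors. We now remove this term by pruning $T^*$ further, as Lemma 4(a) allows us to do. This second stage takes linear time, but it is not local.

We aim to minimize, approximately,

$$\Phi(U)=\sqrt{R(U)}+\sqrt{\lambda|U|}.$$

Following Scott [13], we look among the cost-complexity prunings. To obtain linear time, we double the price at each step and stop early.

If $T^*$ is empty, let $T^{**}=T^*$. Otherwise put

$$\alpha_0=\max\big\{2\lambda,\sqrt{\lambda R(T^*)/|T^*|}\big\},\qquad\alpha_j=2^j\alpha_0,\qquad A_{-1}=T^*.$$

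For $j=0,1,\dots$, let $A_j$ minimize $R(U)+\alpha_j|U|$ over the prunings $U$ of $A_{j-1}$. One bottom-up pass computes it in time $O(|A_{j-1}|)$. Stop as soon as $A_j$ is empty or $\alpha_j^2|A_j|\ge16\lambda R(A_j)$. The output $T^{**}$ is the computed $A_j$ with the least value of $\Phi$.

**Lemma 7** *The second stage uses $O(|T^*|+1)$ arithmetic operations, and every pruning $U\subseteq T^*$ satisfies*

$$\Phi(T^{**})\le\sqrt{R(U)}+\sqrt{5\lambda|U|}.\tag{14}$$

**Proof:** Assume $N=|T^*|\ge1$, and imagine the sequence $A_j$ continued without stopping. Write $C_j(U)=R(U)+\alpha_j|U|$.

We first recall why $A_j$ minimizes $C_j$ over *all* prunings of $T^*$ (compare [4]). This is true for $j=0$. If it is true for $j-1$, then for any $U\subseteq T^*$,

$$C_{j-1}(U\cap A_{j-1})=C_{j-1}(U)+C_{j-1}(A_{j-1})-C_{j-1}(U\cup A_{j-1})\le C_{j-1}(U).$$

Since $|U\cap A_{j-1}|\le|U|$, we also have $C_j(U\cap A_{j-1})\le C_j(U)$, which completes the induction.

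Next we show that some $A_j$ satisfies the bound in (14). If $U$ is empty, this holds because $A_j$ is empty once $\alpha_j>m$. Otherwise write $R=R(U)$ and $s=|U|$, and let $\alpha=\max\{2\lambda,\sqrt{\lambda R/s}\}$. Then $\alpha\ge\alpha_0$, so some $j$ has $\alpha\le\alpha_j<2\alpha$. By Cauchy–Schwarz and the optimality of $A_j$,

$$\Phi(A_j)^2\le\Big(1+\frac\lambda{\alpha_j}\Big)C_j(A_j)\le\Big(1+\frac\lambda{\alpha_j}\Big)(R+\alpha_js)\le R+3\sqrt{\lambda Rs}+5\lambda s\le\big(\sqrt R+\sqrt{5\lambda s}\big)^2.$$

Stopping early loses nothing. This is clear if $A_j$ is empty. Otherwise, suppose that we stop at $j$ with $k=|A_j|$. Let $U\subseteq A_j$ and $x=\sqrt{\lambda k}-\sqrt{\lambda|U|}$. The quantity $\alpha_j\sqrt{k/\lambda}$ is at least $4\sqrt{R(A_j)}$ by the stopping rule, and at least $2x$ because $\alpha_j\ge2\lambda$. Hence

$$R(U)-R(A_j)\ge\alpha_j(k-|U|)\ge x\,\alpha_j\sqrt{k/\lambda}\ge2x\sqrt{R(A_j)}+x^2.$$

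This says that $\Phi(U)\ge\Phi(A_j)$. All later trees in the sequence are prunings of $A_j$, so (14) follows.

For the running time, let $w_j=\lambda R(A_j)/\alpha_j^2$. Optimality gives $R(A_j)\le R(A_{j-1})+\alpha_jN$. It follows that $w_0\le3N/2$ and $w_{j+1}\le(w_j+2^{-j}N)/4$. By induction, $w_j\le2^{1-j}N$. If we do not stop at $j$, then $1\le|A_j|<16w_j\le32N2^{-j}$. The costs of the passes therefore sum to $O(N)$. □

**Theorem 8** *Let $\theta$ and $\lambda$ be as in Theorem 6. The two stages together use $O(|T|+1)$ arithmetic operations. With probability at least $1-\delta$, for all trees $T$ simultaneously, $|T^{**}\setminus T_{opt}|\le\theta|T^{**}|$ and*

$$\epsilon(T^{**})\le\min_{T'}\Big\{\epsilon(T')+10\sqrt{\epsilon(T')\,r(T')}+25\,r(T')\Big\}.$$

*The minimum is over all labeled prunings of $T$, and $r(T')$ is given by (4).*

**Proof:** Let $S$ be $\lambda$-regular. The bound on spurious splits is Lemma 4(a). For the error, apply (10), Lemma 7 with $U=T'\cap T^*$, Lemma 5, and (10) again:

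$$\begin{aligned}\sqrt{m\epsilon(T^{**})}&\le\Phi(T^{**})+\sqrt\lambda\\&\le\sqrt{R(T')}+\sqrt{2\lambda\kappa(T')}+\sqrt{5\lambda|T'|}+\sqrt\lambda\\&\le\sqrt{m\epsilon(T')}+(1+\sqrt2+\sqrt6)\sqrt{\lambda(\kappa(T')+1)}.\end{aligned}$$

The last step uses $\sqrt{5s}+1\le\sqrt{6(s+1)}$. The constant is less than $5$, and squaring finishes the proof. □

## 7 A Matching Lower Bound

In this section $X=\{0,1\}^n$ and the tests are single variables. A pruning algorithm may be randomized, may use unlimited time, and may label its leaves as it likes. Call it *$(\theta,\delta)$-sound* if, for every $P$ and every map $S\mapsto T(S)$, with probability at least $1-\delta$ at most a fraction $\theta$ of the splits it retains are spurious.

The idea is that every test on the path to a twig can be chosen to make that twig look slightly better than it is. We arrange for these choices to leave no trace in the distribution of $(S,T)$. A sound algorithm must then distrust the twigs even when the tests were chosen at random.

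**The trees.** Fix a nonempty *shape*, meaning a tree without tests, of depth at most $\ell$. Let $K=\lfloor(n-1)/(3\ell)\rfloor$, and assume $K\ge900$. We call the two values of a variable "left" and "right". One variable stores the label and is never tested, so the target is deterministic. From the others we form three disjoint *pools* of $K$ variables for each depth $0,\dots,\ell-1$. Any remaining variables are constant.

At each depth, one pool belongs to the splits that are not twigs. The other two are *twig pools*, and belong to the twigs reached by an even and by an odd number of left turns, respectively. In all our trees, each split $v$ tests a variable $i(v)$ from its own pool. We write $u_j$ and $u_j'$ for the left and right children of a twig $j$.

Choose a set of splits, called *anchors*, such that the path from the root to each twig contains exactly one anchor. Let $I_j$ be the set of splits on the path from this anchor to the twig $j$, inclusive. Put $h_j=|I_j|$ and $H=\sum_jh_j$. The $H$ pairs $(j,v)$ with $v\in I_j$ are called *blocks*.

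For each twig $j$, define an input $x^j$ as follows. For each split on the path from the root to $u_j$, every variable in its pool points along that path. All other pools are set to "right".

Consider an input that equals $x^j$ on all pools except possibly that of some $v\in I_j$. If it agrees with $x^j$ on the variable $i(v)$, it reaches $u_j$. Otherwise we call it *diverted*. A diverted input reaches a leaf that depends only on $(j,v)$, and this leaf is not the left child of a twig. That is clear if $v=j$. If $v\ne j$, any twig that the input meets either has a different depth from $j$, or is reached by a sequence of turns differing from that of $j$ in exactly one place. In both cases its pool is not that of $j$, so the input goes right.

**The distributions.** Fix $\epsilon\in(0,1/4]$, and put

$$p=\frac{2\epsilon}{H},\qquad\gamma=\min\left\{\frac12,\ \sqrt{\frac{H\ln K}{24\,\epsilon m}}\right\}.\tag{15}$$

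For each block $(j,v)$ and each variable $i$ in the pool of $v$, let $\xi_{j,v,i}$ be a sign. With probability $1-4\epsilon$, the distribution $P_\xi$ produces the input whose pools are all "right", with label $-1$. In addition, each block $(j,v)$ produces each of the following two types of example with probability $p$.

- *Signal.* Draw $y$ uniformly. Start from $x^j$, and redraw each variable $i$ in the pool of $v$ independently, so that it agrees with $x^j$ with probability $(1+\gamma\xi_{j,v,i}\,y)/2$.
- *Ballast.* Let $y=-1$. Start from $x^j$, redraw the pool of $v$ uniformly, and then set all twig pools to "right".

The constant prediction $-1$ has error $pH/2=\epsilon$, so $\epsilon_{opt}\le\epsilon$ for every tree.

Only signal from the blocks of $j$ reaches $u_j$, and the block $(j,v)$ contributes $p\gamma\xi_{j,v,i(v)}/2$ to $\beta_{u_j}/m$. The diverted signal of a block has mass $p/2$. Ballast of mass $p/2$ from the same block reaches the same leaf, so together they contribute a nonpositive amount there. The remaining ballast of the block, also of mass $p/2$, reaches $u_j'$. Thus

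$$\frac{\beta_{u_j}}m=\frac{p\gamma}2\,Y_j,\qquad\frac{\beta_{u_j'}}m\le-\frac{p\,h_j}2,\qquad\text{where }\ Y_j=\sum_{v\in I_j}\xi_{j,v,i(v)}.\tag{16}$$

In particular, the twig $j$ is spurious whenever $Y_j\le0$.

From now on the signs are drawn independently, each equal to $+1$ with probability $3/4$, and all probabilities include this draw. A *growth rule* is a randomized map from $(\xi,S)$ to trees. Once $\xi$ and the random seed are fixed, it is an ordinary map $T(S)$. By averaging, soundness applies to growth rules. Conversely, if an event has probability at least $1/8$ under a growth rule, then it does so for some fixed $P_\xi$ and some fixed map $T(S)$.

Let $G_\emptyset$ be the rule that chooses every $i(v)$ uniformly and independently from its pool.

**Lemma 9** *Let $J$ be a set of twigs with distinct anchors. There is a growth rule $G_J$ under which $(S,T)$ has exactly the same distribution as under $G_\emptyset$, and*

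$$\mathbf{Pr}[\xi_{j,v,i(v)}=+1]\le1/20\qquad\text{for all }j\in J\text{ and }v\in I_j.$$

*Consequently, $\mathbf{Pr}[Y_j>0]\le1/10$ for each $j\in J$.*

**Proof:** Let $\bar S$ be the sample annotated with the block and type of each example. A growth rule can draw these annotations from their conditional distribution given $(\xi,S)$. The likelihood of $\bar S$ factors over the signs, so the signs are independent given $\bar S$.

Fix a block $(j,v)$, and write $\xi_i$ for $\xi_{j,v,i}$. For a signal example of this block, let $z=y$ if its variable $i$ agrees with $x^j$, and $z=-y$ otherwise. Then $z=1$ with probability $(1+\gamma\xi_i)/2$. Therefore

$$\pi_i:=\mathbf{Pr}[\xi_i=-1\mid\bar S]=\frac1{1+3\Lambda_i},\qquad\Lambda_i=\prod\frac{1+\gamma z}{1-\gamma z},$$

where the product is over the signal examples of the block. Each factor has mean $1$ if $\xi_i=-1$, and mean $1+4\gamma^2/(1-\gamma^2)\le1+6\gamma^2$ if $\xi_i=+1$. By (15), $\mathbf E\Lambda_i\le(1+6p\gamma^2)^m\le\sqrt K$. Hence $\mathbf E[1/\pi_i]\le4\sqrt K$.

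Given $(\xi,\bar S)$, draw $V_i$ uniformly from $[0,\pi_i]$ if $\xi_i=-1$, and uniformly from $(\pi_i,1]$ otherwise. Do this independently for all variables and blocks. Given $\bar S$ alone, all these numbers are independent and uniform on $[0,1]$.

The sets $I_j$ with $j\in J$ are disjoint. For $j\in J$ and $v\in I_j$, the rule $G_J$ takes $i(v)$ to be the variable with the least $V_i$ in the block $(j,v)$. At all other splits it acts as $G_\emptyset$ does. The chosen variables are then uniform, mutually independent, and independent of $S$, which proves the first assertion. Moreover,

$$\mathbf{Pr}[\xi_{i(v)}=+1]=\sum_i\mathbf E\int_{\pi_i}^1(1-t)^{K-1}dt=\frac1K\sum_i\mathbf E(1-\pi_i)^K\le\frac{4}{e\sqrt K}\le\frac1{20},$$

where we used $(1-\pi)^K\le1/(eK\pi)$. Finally, $Y_j>0$ requires more than half of its $h_j$ terms to be positive. By Markov's inequality this has probability at most $1/10$. □

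Fix a pruning algorithm. Let $E_j$ be the event that its output assigns $+1$ to $u_j$ and $-1$ to $u_j'$. This can happen only if the twig $j$ is retained. By Lemma 9, $d_j=\mathbf{Pr}[E_j]$ is the same under every rule $G_J$. Put $\bar d=\sum_jh_jd_j/H$.

**Lemma 10** *Suppose that $\bar d\le1/4$, or that every twig is its own anchor. Then under some rule $G_J$, possibly $G_\emptyset$, with probability at least $1/8$ the error of the output exceeds $\epsilon_{opt}$ by at least*

$$L(H)=\frac1{80}\min\left\{\epsilon,\ \sqrt{\frac{\epsilon H\ln K}{m}}\right\}.\tag{17}$$

**Proof:** Suppose first that $\bar d\le1/4$, and use $G_\emptyset$. If $E_j$ fails, then by (3) and (16) the two children of $j$ contribute at least $p\gamma(Y_j)_+/2$ to the additional error. That error is therefore at least $\epsilon\gamma Z$, where

$$Z=\frac1H\sum_j(Y_j)_+\,I[E_j\text{ fails}]\in[0,1].$$

Under $G_\emptyset$ we have $\mathbf EY_j=h_j/2$. Since $Y_j\le h_j$, it follows that $\mathbf EZ\ge1/2-\bar d\ge1/4$.

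Suppose instead that every twig is its own anchor and $\bar d>1/4$. Use $G_J$ with $J$ the set of all twigs. If $E_j$ occurs and $Y_j=-1$, the leaf $u_j$ contributes $p\gamma/2$. The additional error is again at least $\epsilon\gamma Z$, where now $Z=\frac1H\sum_jI[E_j\text{ and }Y_j=-1]$. By Lemma 9, $\mathbf EZ\ge\bar d-1/20\ge1/5$.

In both cases $\mathbf{Pr}[Z\ge1/16]\ge1/5-1/16>1/8$, and (15) gives $\epsilon\gamma/16\ge L(H)$. □

**Theorem 11** *Let $\delta\le1/10$, $\epsilon\in(0,1/4]$ and $K=\lfloor(n-1)/(3\ell)\rfloor\ge900$, and let $L$ be given by (17). In each case below there are a distribution with a deterministic target and a map $T(S)$ such that $\epsilon_{opt}\le\epsilon$ always, and the stated bound holds with probability at least $1/8$.*

*(a) For every $(0,\delta)$-sound algorithm and every nonempty shape $\mathcal S$ of depth at most $\ell$, the tree $T(S)$ has shape $\mathcal S$ and the additional error is at least $L(\Pi(\mathcal S))$.*

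*(b) For every $\theta\in[0,1/2]$, every $(\theta,\delta)$-sound algorithm, and every integer $s\ge4$ with $2\log_2s\le\ell\le s$, the tree $T(S)$ has size at most $s$ and depth at most $\ell$, and the additional error is at least $L\big(s\min\{\ell,1/\theta\}/720\big)$.*

**Proof:** For (a), let the root be the only anchor, so that $H=\Pi(\mathcal S)$. Under $G_{\{j\}}$, the event $E_j$ implies that either $Y_j>0$ or a spurious split is retained. Hence $d_j\le1/10+\delta\le1/4$ for every twig $j$, and Lemma 10 applies.

For (b), put $M=\min\{\ell,1/\theta\}$. Suppose first that $M<60$. Take a balanced tree with $\lceil s/2\rceil$ leaves, and replace each leaf by a twig. The resulting shape has size at most $s$ and depth at most $\lfloor\log_2s\rfloor+1\le\ell$. Let every twig be its own anchor. Then $H\ge s/2\ge sM/720$, and Lemma 10 applies.

Now suppose that $M\ge60$. Let $g$ be the power of two with $M/120<g\le M/60$, and let $k=\lfloor s/(3g)\rfloor\ge s/(6g)$. A *broom* is a chain of $g$ splits, each having one leaf child, followed by a complete binary tree with $g$ twigs. It has size $3g-1$ and depth $g+\log_2g+1\le2g$.

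Take a balanced tree with $k$ leaves, replace each leaf by a broom, and let the tops of the brooms be the anchors. This shape has size $3gk-1\le s$ and depth at most $\lceil\log_2k\rceil+2g\le\ell$. All the $h_j$ are equal and at least $g$, so $H\ge kg^2\ge sM/720$.

Partition the twigs into $g$ sets $J$, each containing one twig from every broom. Under $G_J$, except with probability $\delta$, the algorithm retains at most $3gk\theta\le k/20$ spurious splits. The expected number of genuine twigs in $J$ is at most $k/10$. Therefore

$$\sum_{j\in J}d_j\le\frac k{20}+\delta k+\frac k{10}\le\frac k4.$$

Summing over the sets $J$ gives $\bar d\le1/4$, and Lemma 10 applies once more. □

To compare this with Theorem 6, take $\delta=1/10$, and let $n$ exceed both $\ell^2$ and a suitable absolute constant. Then $\lambda$ and $\ln K$ are both of order $\log n$. Let $\kappa=\Pi(\mathcal S)$ in case (a), and $\kappa=s\min\{\ell,1/\theta\}$ in case (b). In both cases $\kappa(T_{opt})\le\kappa$. For $\kappa\log n/m\le\epsilon\le1/4$, the least additional error that a sound algorithm can guarantee with probability $9/10$, over instances with $\epsilon_{opt}\le\epsilon$, is therefore

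$$\Theta\left(\sqrt{\frac{\epsilon\,\kappa\log n}{m}}\right),$$

and the single-pass algorithm attains it.

We do not claim that the additive term $16r$ is optimal for smaller $\epsilon$, or that the dependence on $\delta$ is optimal. Also, the maps $T(S)$ in Theorem 11 are chosen together with the distribution, as the framework of [6] permits. Whether a particular greedy growth heuristic allows exact containment at a lower cost remains open.
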